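# Finding Any Local Optimum of Sparse MAX-kSAT Takes Nearly Quadratic Time under the Hitting Set Hypothesis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On an unweighted MAX-kSAT problem with $N$ variables and $O(N)$ clauses, steepest descent makes $O(N)$ moves. Whitley and Chen showed that a modified steepest descent spends $O(1)$ time per move on average. This paper asks whether a local optimum can therefore be found in linear time. Under the Hitting Set hypothesis it cannot: for fixed $k\ge2$ and $\varepsilon>0$, no algorithm finds one in $O(N^{2-\varepsilon})$ worst case time. The algorithm need not be a local search, and it may return any local optimum. Brute force steepest descent thus has the optimal exponent. The same holds when the neighborhood average is the evaluation function. For the particular point that steepest descent reaches, the Orthogonal Vectors hypothesis suffices. The hard instances repeat clauses when $k=2$ and have distinct clauses when $k\ge3$.

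**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods, and Search

**General Terms:** Theory, Algorithms

**Keywords:** Local Search, MAX-kSAT, Elementary Landscapes, Fine-Grained Complexity

## 1. INTRODUCTION

Let $f$ count the satisfied clauses of a MAX-kSAT problem with $N$ variables and $M=O(N)$ clauses. A *local optimum* is a solution that no single bit flip improves. Every improving move gains at least one clause, so brute force steepest descent reaches a local optimum in $O(N^2)$ time.

Whitley and Chen [11] use partial updates of a Walsh decomposition to reduce the average cost of a move to $O(1)$. Their proof makes a frequently occurring variable Tabu after it flips, and their experiments did not need this restriction. Later constant time results assume that each variable occurs a bounded number of times [3].

A Tabu variable may hold the only improving move, however. Cheap moves therefore do not immediately give a cheap local optimum. *What does it cost to reach a true local optimum, if any method is allowed?*

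We prove that, under the Hitting Set hypothesis [1, 10], the worst case exponent is 2 (Theorem 2). This covers every pivot rule, data structure and starting point, as well as methods that never flip a bit. We first prove a simpler bound for the end point of steepest descent, under a weaker hypothesis (Theorem 1).

Earlier hardness results address other regimes. With exponentially large weights, finding a local optimum of MAX-2SAT is complete for the class PLS [5, 8], and descents can be exponentially long even on sparse weighted problems [4, 6]. Without weights the problem is P-complete [8], which is compatible with a linear time algorithm. We know of no earlier superlinear lower bound for finding an arbitrary local optimum of an unweighted instance.

The construction uses three older ideas: graded weights that make variables act as gates [8], routing with random addresses [9], and checking a tensor code one axis at a time [7]. They are combined so that the total weight is nearly linear and *every* local optimum solves the Hitting Set instance.

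## 2. THE HYPOTHESES AND THE ENCODING

Let $A$ and $B$ be lists of $n$ subsets of $[d]=\{1,\dots,d\}$. Call $a\in A$ and $b\in B$ *partners* if $a\cap b=\emptyset$.

- **Orthogonal Vectors** asks whether some $a\in A$ has a partner.
- **Hitting Set** asks whether some $a\in A$ has no partner.

The hypothesis for each problem says that there is no $\delta>0$ for which a bounded error randomized algorithm solves it in time $n^{2-\delta}d^{O(1)}$ [10]. The Strong Exponential Time Hypothesis (SETH) implies the Orthogonal Vectors hypothesis [12]. So does the Hitting Set hypothesis [1].

Throughout, $k\ge2$ is fixed and $f$ is maximized, although we keep the name steepest descent. A *sparse instance* has $M\le2^kN$ unweighted clauses, each on exactly $k$ variables. Its clauses must be distinct if $k\ge3$.

We will work with quadratic polynomials $\Phi$ in 0/1 variables with integer coefficients. The *size* of $\Phi$ is its number of variables plus the sum of the absolute values of its coefficients.

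**Lemma 1.**
From $\Phi$ of size $W$ one can build, in $O(W)$ time, a sparse instance with $N=O(W)$ and $f=\Phi+\text{constant}$. The added variables have no effect on $f$.

**Proof:**
Up to constants, the terms $x$, $-x$ and $-xy$ are the clauses $(x)$, $(\bar x)$ and $(\bar x\vee\bar y)$. The term $xy$ is the pair $(x),(\bar x\vee y)$. Repeat clauses according to the coefficients.

Replace each clause of length $j<k$ by its $2^{k-j}$ extensions with $k-j$ new variables. If the old clause is violated, exactly one extension is violated, and otherwise none is. For $k\ge3$ the clauses are now distinct. Finally, for each original clause add all $2^k$ clauses on $k$ further new variables. This ensures $M\le2^kN$. □

## 3. STEEPEST DESCENT

When the starting point is given, a clock can write the members of $A$ one at a time onto $d$ frequently occurring variables.

**Theorem 1.**
Assume the Orthogonal Vectors hypothesis and let $\varepsilon>0$. No $O(N^{2-\varepsilon})$ time algorithm, given a sparse instance and a starting point, returns an end point of steepest descent. This holds however ties are broken.

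**Proof:**
Let $X_0,\dots,X_{4n}$ be the indicator vectors of
$$[d],\ a_1,\ a_1,\ [d],\ [d],\ a_2,\ a_2,\ [d],\ [d],\ \dots$$
Thus $X_i=X_{i-1}$ for even $i$. Put $P=4d+6$ and $p_0=1$, and define
$$
\begin{aligned}
\Phi={}&2\sum_t h_t+\sum_{i=1}^{4n}p_i\Big[1+4\sum_t(X_{i,t}-X_{i-1,t})(h_t-X_{i-1,t})-P(1-p_{i-1})\Big]\\
&+\sum_{b\in B}\Big[y_b\Big(2-3\sum_{t\in b}h_t\Big)+Py'_b(2y_b-1)\Big].
\end{aligned}
$$
The size is $O(nd)$. Each product $(X_{i,t}-X_{i-1,t})(h_t-X_{i-1,t})$ is 0 or 1. Start with every $h_t=1$ and all other variables 0.

Until some $y_b$ flips, the following invariant holds. The clock bits equal to 1 are $p_1,\dots,p_i$. If $i$ is even then $h=X_i$. If $i$ is odd then each $h_t$ equals $X_{i-1,t}$ or $X_{i,t}$. Indeed, in such a state the only improving moves are:

- correcting a bit $h_t\ne X_{i,t}$, with gain 2;
- setting $y_b=1$ when $b$ is disjoint from $h$, with gain 2;
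- setting $p_{i+1}=1$, with gain 1.

So the clock advances only after $h$ has reached $X_i$.

The set $h$ always contains a member of $A$, and it equals each member in turn unless some $y_b$ flips first. Hence some $y_b$ flips if and only if partners exist. The next move then sets $y'_b=1$, since its gain $P$ exceeds all others. Neither of these two bits ever flips again, so the end point gives the answer. Apply Lemma 1. □

Take $d=2$, every $a=\{1\}$ and every $b=\{1,2\}$. Then $h_2$ flips $2n$ times and changes at least $n$ scores each time. Without any hypothesis, partial updates with no Tabu mechanism can therefore average $\Omega(N)$ time per move.

## 4. ARBITRARY LOCAL OPTIMA

An algorithm that may choose its local optimum can simply set the clock to its final position. To prevent this, we will make progress depend on evidence.

A *selector* picks a set $a$ that is not yet *covered*, and a *memory* displays it. Any partner of $a$ sends a *probe* through a routing network. The probe leaves *wires* behind that certify the partnership, and $a$ becomes covered. The selector can rest only on a set with no partner.

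The main difficulty is a false display. A set outside $A$ may be disjoint from all of $B$, and then $n$ probes hold it in place. Undoing this takes a penalty of order $n$. Tying the display to each member of $A$ with that weight would give size $n^2$.

Instead we store $A$ in layers of an error correcting code. A false value in one layer disagrees with many values in the layer below. Penalties can then grow from layer to layer while the layers shrink.

### 4.1 Rewards, Needs and Exclusions

A variable is *on* if it equals 1. Our function $\Phi$ is a quadratic polynomial $\Psi$ plus two kinds of terms.

The statement "$x$ *needs* the set $G$, with weight $P$" adds the term
$$-Px\Big(1-\sum_{y\in G}y\Big),\qquad x\notin G.$$
The need is *met* if some member of $G$ is on.

The statement "$x$ and $y$ *exclude* each other" adds the term
$$-\big(1+\min(\|x\|,\|y\|)\big)xy.$$
Here $\|x\|$ is the sum of the absolute coefficients of the monomials containing $x$, before any exclusions are added.

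In a given state, the *reward* of $x$ is $\Psi|_{x=1}-\Psi|_{x=0}$. The *pull* on $x$ is the total weight of the needs whose set contains $x$ and whose owner is on.

**Lemma 2.**
At every local maximum of $\Phi$:

(a) Two variables that exclude each other are not both on.

(b) Suppose $x$ is on and each set that it needs has at most one member on. Then the total weight of its unmet needs is at most its reward plus its pull.

(c) Suppose $x$ has positive reward, all its needs are met, and nothing that it excludes is on. Then $x$ is on.

**Proof:**
For (a), switching off the variable of smaller norm would gain at least 1. For the rest, the difference $\Phi|_{x=1}-\Phi|_{x=0}$ equals
$$\text{reward}+\text{pull}-\sum_{\text{needs of }x}P\Big(1-\sum_{y\in G}y\Big)-\text{exclusion penalties}.$$
It is nonnegative when $x$ is on and nonpositive when $x$ is off. □

### 4.2 Preprocessing

Fix an integer $q\ge4$, to be chosen in Theorem 2, and let $n$ be large. Put
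$$L=\lceil\log_qn\rceil,\qquad D=2^L,\qquad m=8q.$$
Then $D=\Theta(n^{1/\log_2q})$ is a small power of $n$.

Deleting a member of $A$ that has a partner does not change the answer. We may assume that all sets are nonempty: an empty $a$ can be deleted, and an empty $b$ makes the answer "no".

**Lemma 3.**
In $O(n^2d\log n/D)$ time one can delete members of $A$ that have partners so that, with probability $1-o(1)$, every set in either list has at most $D$ remaining partners.

**Proof:**
A *round* for a set tests it against $\lceil3(n/D)\ln n\rceil$ random members of the other original list. If the set has more than $D$ remaining partners, the round misses all of them with probability at most $n^{-3}$.

Run one round for each $a$, and delete $a$ if a partner is found. Then run rounds for each $b$ until one finds no remaining partner, deleting one partner found in every other round. There are at most $3n$ rounds in all. □

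**The tree.** Regard the strings over $[q]$ of length at most $L$ as a tree. Place the remaining members of $A$ at distinct leaves.

**The tables.** Fix a code $E:\{0,1\}^q\to\{0,1\}^m$ of minimum distance at least $2q$. It can be chosen greedily, since a ball of radius $2q$ has fewer than $2^{7q}$ points.

For a string $w$, an element $t\in[d]$ and $\rho\in[m]^{L-|w|}$, define a bit $T_w(t,\rho)$. At a leaf, $T_w(t)=0$ exactly when $w$ holds a set $a$ with $t\notin a$. At an inner node put
$$\mu_w(t,\rho)=\big(T_{w1}(t,\rho),\dots,T_{wq}(t,\rho)\big),\qquad T_w(t,j\rho)=E(\mu_w(t,\rho))_j\quad(j\in[m]).\tag{1}$$
All the tables can be computed in $O(Ldm^L)$ time.

**The network.** Give each $b\in B$ an independent uniform *address* in $[q]^L$. The network has layers $0,\dots,L+1$.

- Layer 0 has one node for each $a$. It forms a *box* $(w,\gamma)$ by itself, where $w$ is the leaf of $a$ and $\gamma$ is the empty string.
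- For $1\le\ell\le L$, layer $\ell$ has a box $(w,\gamma)$ of $K=6D^2+1$ nodes for all $w\in[q]^{L-\ell}$ and $\gamma\in[q]^\ell$.
- Layer $L+1$ has $D$ nodes for each $b$, called its *ports*.

The *label* of a node in box $(w,\gamma)$ is $w$. For $i,i'\in[q]$, arcs join every node of box $(wi,\gamma)$ to every node of box $(w,\gamma i')$. Arcs also join every node of the layer $L$ box with second entry $\gamma$ to every port of every $b$ with address $\gamma$. The *layer* of an arc is the layer of its tail. Two distinct arcs *conflict* if they have the same tail or the same head.

Call $b$ *relevant* to box $(w,\gamma)$ if its address begins with $\gamma$ and it has a partner at a leaf under $w$. In layer $\ell$, at most $Dq^\ell$ sets have such a partner. Each has the right address independently with probability $q^{-\ell}$. By the Chernoff bound, more than $6D$ are relevant with probability at most $2^{-6D}$. The same bound applies to the number of sets with one given address. So with probability $1-o(1)$:

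$(*)$ Every box has at most $6D$ relevant sets, and every address is used at most $6D$ times.

From now on assume $(*)$ and the conclusion of Lemma 3. Every node then has at most $qK$ incoming and at most $qK$ outgoing arcs.

### 4.3 The Evaluation Function

Define the weights
$$V_\ell=(2d+2)(\ell+1),\quad J=D^2V_L,\quad P_\ell=Jq^\ell,\quad Y=5J\,8^L,\quad C=(L+1)YD+1.$$
There are seven kinds of variables. To need a variable means to need the set containing only that variable.

1. **Selectors** $s_w$, one for each tree node. Siblings exclude each other. If $|w|\ge1$, then $s_w$ needs the selector of its parent, with weight $4YDq^{L-|w|}$.

2. **Requests** $r_\ell$ for $1\le\ell\le L$. Request $r_\ell$ needs $\{s_w:|w|=\ell\}$, with weight $3Jm^{L-\ell}$.

3. **Digits** $g_{\ell,i}$ for $1\le\ell\le L$ and $i\in[q]$. Each needs $r_\ell$, with weight 2. It excludes the other digits of level $\ell$, and every $s_w$ with $|w|=\ell$ whose last symbol is not $i$.

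4. **Memory variables.** There is a *cell* $(\ell,t,\rho)$ for $1\le\ell\le L$, $t\in[d]$ and $\rho\in[m]^{L-\ell}$. It contains mutually excluding variables $x(\mu,i)$, where $\mu\in\{0,1\}^q$ and $i\in[q]$. We say that $x(\mu,i)$ *shows* the $i$th bit of $\mu$. At level 1, only the variables with $\mu=\mu_{\rm root}(t,\rho)$ are present. The variable $x(\mu,i)$ needs:
   - $r_\ell$, with weight 2;
   - $g_{\ell,i}$, with weight $2qP_\ell$;
   - if $\ell>1$, for each $j\in[m]$, the set of variables in cell $(\ell-1,t,j\rho)$ that show $E(\mu)_j$, with weight $P_\ell$.

   Level $L$ has one cell for each $t$, called *top cell* $t$.

5. **Probes** $u_e$, one for each arc. If $e$ is in layer $\ell$, every need of $u_e$ has weight $V_\ell$. It needs $s_w$, where $w$ is the label of the tail of $e$. If $\ell<L$, it also needs the set of probes on arcs leaving the head of $e$. If $e$ enters a port of $b$, it also needs $r_L$ and, for each $t\in b$, the set of variables in top cell $t$ that show 0.

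6. **Wires** $z_{e,t}$, for each arc $e$ and $t\in[d]$. The wire is omitted if $e$ enters a port of a set containing $t$. Each wire needs $u_e$, with weight 2. If $e$ is in layer $\ell<L$, it also needs the set of wires $z_{e',t}$ on arcs leaving the head of $e$, with weight $C+3+2\ell$. Any two probes or wires on conflicting arcs exclude each other.

7. **Covers** $c_a$, one for each remaining $a$. For every $t\in a$, it needs the set of wires $z_{e,t}$ on arcs leaving $a$, with weight $C+1$. We call $a$ *covered* if $c_a$ is on.

Let $U_w=\sum_{a\text{ under }w}(1-c_a)$ count the uncovered sets under $w$. Finally, put
$$\Psi=\sum_wY\,s_w\Big(DU_w-(L+1-|w|)\,q^{L-|w|}\Big)+C\sum_ac_a+(\text{sum of all other variables}).\tag{2}$$
The reward of a cover lies between $C-(L+1)YD=1$ and $C$. The reward of $s_w$ is at most $YDq^{L-|w|}$. Every other reward is 1.

**Lemma 4.**
The size of $\Phi$, and the time to build it after Lemma 3, are $O(n^{1+\kappa/\log_2q}d^{\kappa})$. Here $\kappa$ is an absolute constant, and the hidden factor depends on $q$.

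**Proof:**
Call a quantity *small* if it is at most $2^{O(L)}d^{O(1)}$ times a function of $q$, with absolute constants in the exponents. The numbers $L,D,K,J,Y,C$ are small. So are $q^L/n$ and $m^L/n$.

The probes, wires and covers number $n$ times a small factor. Each has a small number of needs, of small weight and cardinality.

Depth $\ell$ has $q^\ell$ selectors, and each contributes $q^{L-\ell}$ times a small factor. The need of $r_\ell$ contributes $O(Jm^{L-\ell}q^\ell)$. Level $\ell$ has $dm^{L-\ell}$ cells, and each contributes $q^\ell$ times a small factor. Since $m^{L-\ell}q^\ell\le m^L$, the size before exclusions is $n$ times a small factor.

Charge each exclusion to one of its variables, choosing a variable that is not a digit when possible. Each variable $x$ receives a small number of charges, each at most $1+\|x\|$. Exclusions therefore multiply the size by a small factor. Listing the terms and computing the tables obey the same bound. Finally, $2^L\le2n^{1/\log_2q}$. □

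### 4.4 The Local Maxima

Fix any local maximum of $\Phi$. By Lemma 2(a), every needed set has at most one member on, except possibly the sets needed by requests. So Lemma 2(b) applies to every variable that is not a request.

An arc is *used* if its probe or one of its wires is on. Used arcs do not conflict, so they form node disjoint paths. Call the maximal paths *lines*. A line is *probed* if all of its probes are on. It is *stored* if it starts at a covered set.

**Lemma 5.**
Every probe that is on has all its needs met. Every line ends at a port and is probed or stored. Every covered $a$ starts a line that ends at a port of a partner of $a$.

**Proof:**
A probe in layer $\ell$ is pulled by at most one probe and by its own wires. Its reward plus pull is at most $1+V_{\ell-1}+2d<V_\ell$, where $V_{-1}=0$. If it is on, all its needs are therefore met.

A wire in layer $\ell$ is pulled by at most one wire or cover. Its reward plus pull is at most $C+2+2\ell$. If $z_{e,t}$ is on and $\ell<L$, a wire $z_{e',t}$ on a following arc is therefore on. Hence every line ends at a port.

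A cover has no pull and has reward at most $C$. If $c_a$ is on, all its needs are met. Since $a$ is nonempty, a line starts at $a$, and it carries the wire for every $t\in a$ into a port of some $b$. The last of these wires exist only when $t\notin b$. So $b$ is a partner of $a$.

Now consider the first arc $e$ of any line. If $u_e$ is on, then so is every later probe on the line. Otherwise some wire on $e$ is on with an unmet need of weight 2. Its pull must be positive. No used arc enters the tail of $e$, so the pull comes from a cover, and the line is stored. □

The next lemma rules out a false display.

**Lemma 6.**
Suppose $x(\mu,i)$ is on in cell $(\ell,t,\rho)$. Then a digit is on at each of the levels $1,\dots,\ell$. These digits spell a string $wi$, and $\mu=\mu_w(t,\rho)$. In particular, the variable shows $T_{wi}(t,\rho)$.

**Proof:**
If $\ell<L$, the variable is needed only by variables of one cell of level $\ell+1$. At most one of them is on, so the pull is at most $P_{\ell+1}=qP_\ell$. If $\ell=L$, the pull comes from at most one probe per port. It is then at most $nDV_L\le qP_L$.

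In both cases the unmet needs weigh at most $1+qP_\ell<2qP_\ell$. Thus $g_{\ell,i}$ is on, which proves the lemma for $\ell=1$.

For $\ell>1$, fewer than $2q$ of the $m$ needs on the level below are unmet. At least one is met, so by induction the first $\ell-1$ digits are on and spell some $w$. For each met need $j$, induction and equation (1) give
$$E(\mu)_j=T_w(t,j\rho)=E(\mu_w(t,\rho))_j.$$
The two codewords differ in fewer than $2q$ places, so they are equal. □

**Corollary:** If a probe entering a port of $b$ is on, then the digits spell a leaf that holds a partner of $b$. Hence at most $D^2$ probes are on in each layer.

Indeed, $b$ is nonempty, and top cell $t$ shows 0 for every $t\in b$. The set at the spelled leaf has at most $D$ partners, each with $D$ ports. Probes that are on in one layer continue along disjoint paths to these ports.

**Lemma 7.**
If $s_{\rm root}$ is off, at most $(L+1)q^L/D$ sets are uncovered. If it is on, the selectors that are on form a path from the root to a leaf holding an uncovered set $a$. In that case all requests are on, the digits spell this leaf, and for each $t\notin a$ a variable showing 0 is on in top cell $t$.

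**Proof:**
The root selector has no needs or exclusions. If it is off, its reward is not positive, so $DU_{\rm root}\le(L+1)q^L$.

Suppose it is on. By the Corollary, the pull of requests and probes on a selector of depth $\ell$ is at most
$$3Jm^{L-\ell}+D^2V_L\le4Jm^{L-\ell}<Yq^{L-\ell}.\tag{3}$$
At most one child is on, and it adds at most $YDq^{L-\ell}$. Reward plus pull is therefore below $4YDq^{L-\ell}$. So every non-root selector that is on has its parent on. The selectors that are on form a path from the root to some $w$, of depth $\lambda$.

Lemma 2(b) now applies to requests as well. The reward plus pull of $r_\ell$ is at most
$$1+2+2dm^{L-\ell}+J<3Jm^{L-\ell}.$$
Together with Lemma 2(c), this shows that $r_\ell$ is on exactly when $\ell\le\lambda$.

No child pulls on $s_w$. Its reward plus pull is nonnegative, so (2) and (3) give
$$DU_w>(L-\lambda)\,q^{L-\lambda}.\tag{4}$$

Suppose $\lambda<L$. Then $r_L$ is off, so no probe is on. A top cell variable has reward 1, no pull and an unmet need of weight 2, so it is off. Repeating this argument down the levels, all memory variables of levels above $\lambda$ are off. The digits of these levels are off for the same reason.

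By (4), some child $wi$ has $DU_{wi}>(L-\lambda)q^{L-\lambda-1}$. Its selector has positive reward, its need is met, and nothing that it excludes is on. This contradicts Lemma 2(c). Hence $\lambda=L$, and (4) says that $w$ holds an uncovered set $a$.

The selectors exclude every digit that disagrees with $w$. By Lemma 2(c), the digits that spell $w$ are on. In each cell, Lemma 6 now permits only one variable to be on. By induction on the level, equation (1) shows that all needs of this variable are met, so it is on. Top cell $t$ thus shows $T_w(t)$. □

**Lemma 8.**
If $s_{\rm root}$ is on, the selected set $a$ has no partner.

**Proof:**
We first show that every box in layers $1,\dots,L$ has a *free* node, meaning a node on no line. Consider a line through box $(w',\gamma)$ that ends at a port of $b'$. The address of $b'$ begins with $\gamma$.

- If the line is stored, it starts at a partner of $b'$ under $w'$.
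- If it is probed, then $s_{w'}$ is on, so $a$ is under $w'$. By the Corollary, $a$ is a partner of $b'$.

In both cases $b'$ is relevant to the box. Lines end at distinct ports, so by $(*)$ at most $6D^2<K$ lines meet the box.

Suppose now that $a$ has a partner $b$. The set $b$ has at most $D$ partners, and $a$ is uncovered. So at most $D-1$ stored lines end at ports of $b$. Choose a port $p$ of $b$ at which no stored line ends. Let $v$ be the first node of the line ending at $p$, or put $v=p$ if there is none. Such a line is probed.

The paths from $a$ to $p$ all pass through the same sequence of boxes. These are the boxes whose entries are prefixes of the leaf of $a$ and of the address of $b$. Either $v=p$, or $v$ lies in one of these boxes, because the selector of its label is on.

We claim that some line starts at $a$. Otherwise $v\ne a$, and we can choose a free node $v'$ in the box preceding $v$ in the sequence. When $v$ is in layer 1, this node is $a$ itself. The arc $e=(v',v)$ conflicts with no used arc. The selector needed by $u_e$ is on. The other needs of $u_e$ are met by the probed line if $v\ne p$, and by Lemma 7 if $v=p$. So $u_e$ is on, which contradicts the choice of $v$.

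Since $a$ is uncovered, the line starting at $a$ is probed. By the Corollary it ends at a port of a partner of $a$. For every $t\in a$, the wires $z_{e,t}$ therefore exist along the whole line. Apply Lemma 2(c) to them, working backward from the port. All of them are on.

Now $c_a$ has positive reward and all its needs met, so it is on. This contradicts the fact that $a$ is uncovered. □

### 4.5 The Lower Bound

**Theorem 2.**
Assume the Hitting Set hypothesis, and fix $k\ge2$ and $\varepsilon>0$. No deterministic or bounded error randomized algorithm finds a local optimum of every sparse MAX-kSAT instance in $O(N^{2-\varepsilon})$ time.

**Proof:**
Suppose such an algorithm exists, with $\varepsilon<1$. Choose $q$ so that
$$(1+\kappa/\log_2q)(2-\varepsilon)<2.$$
Given $A$ and $B$, apply Lemma 3, build $\Phi$, convert it by Lemma 1, and run the algorithm. A local optimum restricts to a local maximum of $\Phi$.

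If $s_{\rm root}$ is on, answer "yes". This is correct by Lemma 8.

Otherwise every covered set has a partner by Lemma 5, and $O(nL/D)$ sets are uncovered by Lemma 7. Test each uncovered set against all of $B$, and answer "yes" if one has no partner.

The total time is
$$O\!\left(\frac{n^2d\log n}{D}+\big(n^{1+\kappa/\log_2q}d^\kappa\big)^{2-\varepsilon}\right)=n^{2-\delta}d^{O(1)}$$
for some $\delta>0$. The random preprocessing fails with probability $o(1)$, and a run that exceeds the time bound is stopped. The output of the algorithm can be checked in linear time, so its error can be reduced by repetition. This contradicts the hypothesis. □

Whitley and Chen also search on $Avg(N(x))$, the mean of $f$ over the neighbors of $x$.

**Corollary:** Theorem 2 also holds for finding a local optimum of $Avg(N(x))$.

**Proof:**
In $4\Phi$, substitute $(1+\sigma_0\sigma_x)/2$ for each variable $x$, where the $\sigma$ take values $\pm1$. The result has Walsh coefficients of orders 0 and 2 only. Written in bits, it has integer coefficients and its size grows by a constant factor. Each of its local maxima gives a local maximum of $\Phi$.

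Apply Lemma 1. If $\bar f$ is the mean of $f$, then
$$Avg(N(x))=\bar f+(1-4/N)\big(f(x)-\bar f\big).$$
For $N>4$ the two functions have the same local optima. □

## 5. CONCLUSIONS AND DISCUSSION

Under the Hitting Set hypothesis, the worst case exponent for finding a local optimum of sparse MAX-kSAT is 2. Consider any search with linear start-up cost and $O(1)$ average time per move that stops only at a true local optimum. Under the hypothesis, its number of moves cannot be bounded by $O(N^{2-\varepsilon})$, although $O(N)$ improving moves always suffice.

The cost comes from frequently occurring variables with small gains. Suppose a variable is flipped only when its gain is at least $\eta>0$ times its number of occurrences. Each partial update then costs $O(1/\eta)$ per clause gained, so the search ends in $O(M/\eta)$ time. This relaxed kind of local optimum takes linear time for fixed $\eta$. Our bounds concern the worst case and are consistent with the experiments on random problems in [11].

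There is a reason why the two theorems use different hypotheses. A local optimum can be guessed and checked in linear time. A deterministic reduction deriving Theorem 2 from SETH would therefore give fast nondeterministic refutations of satisfiability. That would contradict the nondeterministic form of SETH proposed by Carmosino et al. [2].

For $k=2$ the construction relies on heavily repeated clauses. It does not settle MAX-2SAT with distinct clauses, or the problem of finding a locally optimal cut in a simple graph.

## 6. REFERENCES

[1] A. Abboud, V. Vassilevska Williams, and J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. In *SODA*, 2016.

[2] M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. In *ITCS*, 2016.

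[3] F. Chicano, D. Whitley, and A. M. Sutton. Efficient identification of improving moves in a ball for pseudo-Boolean problems. In *GECCO*, 2014.

[4] S. Heimann, H. P. Hoang, and S. Hougardy. Exponential local search in bounded-occurrence MAX-CSP. arXiv:2610.16898, 2026.

[5] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences*, 37(1):79–100, 1988.

[6] A. Kaznatcheev and S. Vazquez Alferez. Greed is slow on sparse graphs of oriented valued constraints. arXiv:2506.11662, 2025.

[7] O. Meir. IP = PSPACE using error-correcting codes. *SIAM Journal on Computing*, 42(1):380–403, 2013.

[8] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20(1):56–87, 1991.

[9] L. G. Valiant. A scheme for fast parallel communication. *SIAM Journal on Computing*, 11(2):350–361, 1982.

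[10] V. Vassilevska Williams. On some fine-grained questions in algorithms and complexity. In *Proceedings of the International Congress of Mathematicians*, 2018.

[11] D. Whitley and W. Chen. Constant time steepest descent local search with lookahead for NK-landscapes and MAX-kSAT. In *GECCO*, 2012.

[12] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348(2–3):357–365, 2005.
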